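\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Cost of Confidence in Switching Subgradient Schemes with Exact Values and Stochastic Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic switching subgradient schemes use an oracle whose subgradients are random but whose function values are exact. We determine, up to powers of $\ln(1/\eps)$, how many calls to this oracle are needed to find an $\eps$--solution of a non-smooth convex programming problem with probability $1-e^{-L}$. In the Euclidean setup of unrestricted dimension the answer is
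$$\eps^{-2}+\eps^{-3/2}L^{3/4}+\eps^{-1}L,$$
in place of the known estimate $\eps^{-2}L$. In particular, with $O(\eps^{-2})$ calls the failure probability $\exp(-\eps^{-a})$ is attainable for every $a<2/3$ and for no $a>2/3$. Relative Lipschitz continuity alone does not give this effect: it fails for the entropy reference function.
\end{abstract}

\section*{Introduction}

Switching subgradient schemes \cite{Polyak,NY} minimize a convex function $f$ under a convex constraint $g\le0$. They move along a subgradient of $f$ when the constraint nearly holds (a \emph{productive} step), and along a subgradient of $g$ otherwise. Their randomized versions \cite{Bay} use stochastic subgradients, but choose the type of step from the exact value of $g$. Titov, Stonyakin, Alkousa, Ablaev and Gasnikov \cite[Section~3]{Source} assume that the values of both $f$ and $g$ are available. They require the stochastic subgradients to satisfy the \emph{relative Lipschitz condition} (see also \cite{Lu})
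\begin{equation}\label{rel}
\ip{\nabla f(x,\xi)}{x-y}\le M_f\sqrt{2V_d(y,x)},
\end{equation}
and likewise for $g$, where $V_d$ is the Bregman divergence of a reference function $d$.

This oracle is stronger than the usual stochastic one, yet the schemes extract only one bit per step from the values. What are the exact values worth? At a fixed confidence level they cannot improve the complexity $\eps^{-2}$. We show that they change the dependence on the failure probability $\beta=e^{-L}$, and we find this dependence.

The best estimate known to us is $O(\eps^{-2}L)$. It follows from the large deviation bounds for Stochastic Mirror Descent \cite{NJLS,Bay}. Without values it is optimal, as the problem of testing a biased coin shows; sharp results for that oracle are given in \cite{Parys,Heavy}. Exact values have been used to accept or reject random steps in smooth optimization \cite{CS}. For non-smooth problems with values and no subgradients, lower bounds that are nearly quadratic in the dimension were recently proved in \cite{Kerger,ZZQL}.

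Several of our tools are borrowed. Combining exact information on a subspace with random information on its complement is the idea of \cite{SEGA,Hutch}. We use sparse approximation from Gaussian measurements \cite{CDD}, Gaussian directional derivatives \cite{NS}, multiplicative weights \cite{CBL}, and experts indexed by the times of their corrections \cite{BPS}. In the lower bound, revealing the active piece of a maximum preserves a product structure, as in \cite{Kerger,ZZQL}.

The paper has five sections. Section~\ref{s1} states the main result. Section~\ref{s2} constructs subgradient estimators, and Section~\ref{s3} uses them in a switching scheme. Section~\ref{s4} proves the lower bounds, and Section~\ref{s5} treats the entropy setup.

Our contributions are the following.
\begin{itemize}
\item We give a switching scheme whose failure probability is $\exp(-\eps^{-a})$, for any fixed $a<2/3$, after $O(\eps^{-2})$ calls. Every function evaluation is counted, and no smoothness is assumed.
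\item We prove a lower bound of order $\eps^{-3/2}L^{3/4}/\ln(1/\eps)$ for all randomized methods. Thus the exponent $2/3$ is sharp, and the complexity is determined up to powers of $\ln(1/\eps)$ at all confidence levels.
\item We show that condition \eqref{rel} for a general $d$ does not allow such a result.
\end{itemize}

\section{Problem Statement and Main Result}\label{s1}

Let $\|\cdot\|$ be the Euclidean norm, $\B$ the unit ball of the space under consideration, and $\Pi_S$ the projection onto a closed convex set $S$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\asymp$ for equality up to such constants.

Let $Q\subset\B\subset\R^n$ be a known closed convex set, and let $f,g:\R^n\to\R$ be convex. Consider a feasible problem
\begin{equation}\label{main}
\min\{f(x):\ x\in Q,\ g(x)\le0\}
\end{equation}
with a solution $x^*$. A point $x\in Q$ is an \emph{$\eps$--solution} if $f(x)-f(x^*)\le\eps$ and $g(x)\le\eps$.

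One oracle call at $x\in\R^n$ returns $f(x)$, $g(x)$ and two vectors $\nabla f(x,\xi)$, $\nabla g(x,\zeta)$, generated with fresh randomness, such that
\begin{equation}\label{oracle}
\E\nabla f(x,\xi)\in\partial f(x),\quad \E\nabla g(x,\zeta)\in\partial g(x),\quad \nabla f(x,\xi),\nabla g(x,\zeta)\in\B .
\end{equation}
This is condition \eqref{rel} on $\R^n$ for $d=\frac12\|\cdot\|^2$ and $M_f=M_g=1$. Other constants and radii are obtained by scaling. Note that $f$ and $g$ are $1$-Lipschitz.

\begin{definition}
$\mathcal N(\eps,\beta)$ is the least $N$ with the following property. For every $n$ and $Q$ there is a randomized method which makes at most $N$ calls and, for every problem \eqref{main} and oracle \eqref{oracle}, returns an $\eps$--solution with probability at least $1-\beta$.
\end{definition}

\begin{theorem}\label{thmain}
Let $\eps,\beta\in(0,c)$ and $L=\ln(1/\beta)$. Then
$$
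c\left(\frac1{\eps^2}+\frac{L^{3/4}}{\eps^{3/2}\ln\frac1\eps}+\frac L\eps\right)\le\mathcal N(\eps,\beta)\le
C\left(\frac{\ln\frac1\eps}{\eps^2}+\frac{L^{3/4}\ln^{9/4}\frac1\eps}{\eps^{3/2}}+\frac L\eps\right).
$$
Moreover, for every $a\in(0,2/3)$ there is $C_a$ such that $\mathcal N(\eps,\beta)\le C_a\eps^{-2}$ whenever $L\le\eps^{-a}$.
\end{theorem}

The middle term dominates, up to logarithms, for $\eps^{-2/3}\le L\le\eps^{-2}$. It shows that the last assertion is false for every $a>2/3$.

\begin{remark}
The theorem concerns oracle complexity with exact real values. Our method uses very short finite differences, and its auxiliary computations take exponential time.
\end{remark}

\section{Estimation of a Subgradient from Samples and Values}\label{s2}

Let $s\in\B$ be an unknown vector. A \emph{sample} is an independent copy of a random vector $G\in\B$ with $\E G=s$. A \emph{measurement} returns $\ip sv$ for a vector $v$ of our choice. The \emph{cost} of an estimator is the total number of its samples and measurements. At the end of the section we implement measurements by function values.

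Take samples $G_1,\dots,G_b$, and let $P_j$ be the orthogonal projector onto the span of $G_1,\dots,G_{j-1}$. The \emph{orthogonalized batch} of size $b$ is
$$\bar s=\frac1b\sum_{j=1}^b\bigl(P_js+(I-P_j)G_j\bigr).$$
Its cost is at most $2b$, since it suffices to measure $s$ along the Gram--Schmidt basis of the samples.

\begin{lemma}\label{batch}
We have $\E\bar s=s$, $\|\bar s\|\le\sqrt2$ and $\E\|\bar s-s\|^2\le1/b$. For every $w\in\B$,
$$\E\ip{\bar s-s}w^2\le b^{-2},\qquad \E\exp\left(\tfrac b2|\ip{\bar s-s}w|\right)\le3 .$$
\end{lemma}

\begin{proof}
Each term of $\bar s$ is a sum of two orthogonal vectors of $\B$. The vectors $(I-P_j)(G_j-s)$ are martingale differences with second moments at most $1$, and their sum is $b(\bar s-s)$. This gives the first three claims.

Put $Y_j=\ip{(I-P_j)G_j}w$, and let $m_j$ be its mean given $G_1,\dots,G_{j-1}$. Then $b\ip{\bar s-s}w=\sum_j(Y_j-m_j)$. The vectors $(I-P_j)G_j\in\B$ are orthogonal, so $\sum_jY_j^2\le1$, and the variance bound follows. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, the conditional mean of $\exp(Y_j/2-Y_j^2/4)$ is at most $e^{m_j/2}$. Hence $\E\exp(\frac12\sum_j(Y_j-m_j))\le e^{1/4}$. Apply this to $w$ and $-w$.
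\end{proof}

We cannot afford a large batch at every step. The next estimator is accurate along most directions drawn from a given distribution $\pi$, and it is cheap when $s$ is nearly orthogonal to most of them. Fix integers $T\ge3$ and $1\le b\le r\le\sqrt T$, and put
\begin{equation}\label{par}
\ell=\ln T,\quad \kappa=100\sqrt\ell\,T^{2/b},\quad \theta=\frac1{\kappa^2\sqrt{rb}},\quad \rho(z)=\min\{z^2/\theta^2,1\}.
\end{equation}

\begin{lemma}[Main Lemma]\label{target}
There is an absolute constant $c_0\in(0,1)$ such that for every finitely supported distribution $\pi$ on $\B$ one can compute an estimator $\widehat s\in4\B$ with the following properties:
\begin{enumerate}
\item[(a)] $\|\E\widehat s-s\|\le C/\sqrt T$;
\item[(b)] $\E\exp(c_0b|\ip{\widehat s-s}w|)\le C$ for every $w\in\B$;
\item[(c)] $\E\int\ip{\widehat s-s}w^2\,d\pi(w)\le C/(rb)$;
\item[(d)] the cost never exceeds $Cr$, and its mean is at most
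$$C\Bigl(b+r\ell\int\rho(\ip sw)\,d\pi(w)\Bigr).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $w_1,\dots,w_r$ independently from $\pi$, let $W$ be the matrix with these columns, and put $a=W^\top s\in[-1,1]^r$. One measurement along $W\gamma$ gives $\ip a\gamma$. The construction has three stages.

\emph{Stage 1: sparse approximation of $a$.} Put $\ell_1=\ln(3r/\theta)\le C\ell$. Let $\mathcal C_m$ consist of the vectors of $([-1,1]\cap\theta\mathbb Z)^r$ with at most $m/\ell_1$ non-zero entries, so that $|\mathcal C_m|\le e^m$. For $m=b,2b,4b,\dots$ do the following. If $m\ge r$, measure all coordinates of $a$, put $\widehat a=a^0=a$ and go to Stage~3. Otherwise draw fresh $\gamma_1,\dots,\gamma_m\sim N(0,I_r)$ and look for $a^0\in\mathcal C_m$ with
\begin{equation}\label{test}
\sum_{i=1}^m\ip{a-a^0}{\gamma_i}^2\le m^2\theta^2 .
\end{equation}
If there is one, take the first in a fixed order and go to Stage~2.

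\emph{Stage 2: removal of the bias.} With $m$ fresh Gaussian vectors put
$$\widehat a=a^0+\frac1m\sum_{i=1}^m\ip{a-a^0}{\gamma_i}\gamma_i .$$

\emph{Stage 3: regression.} Take an independent orthogonalized batch $\bar s$ of size $b$, and put
$$H=(I+WW^\top)^{-1},\qquad s'=H(\bar s+W\widehat a),\qquad \widehat s=\Pi_{4\B}(s').$$
Write $\delta=a-a^0$ and $\Delta=\widehat a-a$. Then
\begin{equation}\label{dec}
s'-s=H(\bar s-s)+HW\Delta,\qquad \|H\|\le1,\quad\|HW\|\le\tfrac12 .
\end{equation}

We first prove (d). The bound $Cr$ is clear. Let $S=\sum_j\rho(a_j)$. Rounding $a$ towards zero on the grid $\theta\mathbb Z$ gives a vector with at most $S$ non-zero entries, at squared distance at most $\theta^2S$ from $a$. If $m\ge4\ell_1S$, this vector belongs to $\mathcal C_m$, and by Markov's inequality it passes \eqref{test} with probability at least $3/4$. So the mean cost given $W$ is at most $C(b+\ell_1S)$. It remains to note that $\E S=r\int\rho(\ip sw)\,d\pi$.

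Next we exclude a rare event. We use the Chernoff bound $(ze^{1-z})^{j/2}$ for $\Prob(\chi_j^2\le zj)$ when $z<1$, and for $\Prob(\chi_j^2\ge zj)$ when $z>1$. With the final value of $m$, let
$$\mathcal E_1=\{\|\delta\|^2\le\kappa^2\theta^2m\},\qquad \mathcal E=\mathcal E_1\cap\{\|\Delta\|\le2\}.$$
For a fixed $a^0$ the left side of \eqref{test} is distributed as $\|a-a^0\|^2\chi_m^2$. A union bound gives $\Prob(\mathcal E_1^c)\le\sum_{m\ge b}(e^{3/2}/\kappa)^m\le2(5/\kappa)^b$.

Condition on $W$ and Stage~1. If $m\ge r$, then $\delta=\Delta=0$. Otherwise $\|\Delta\|^2$ is distributed as
$$\|\delta\|^2\bigl((U/m-1)^2+UU'/m^2\bigr),\qquad U\sim\chi_m^2,\quad U'\sim\chi^2_{r-1}.$$
On $\mathcal E_1$ this is at most $2r\kappa^4\theta^2\le2$ whenever $U\le\kappa m$ and $U'\le\kappa r$. Each of these two conditions fails with probability at most $\kappa^{-b}$. Therefore
\begin{equation}\label{rare}
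\Prob(\mathcal E^c)\le4(5/\kappa)^b\le4e^{-b}T^{-2}.
\end{equation}
Since $\|\bar s-s\|\le2$, \eqref{dec} shows that $\widehat s=s'$ on $\mathcal E$.

Under the same conditioning, $\ip\Delta h$ is the average of $m$ independent centered products of two Gaussian variables. Such products are sub-exponential \cite[Section~2.7]{Ver}, so
\begin{equation}\label{chaos}
\E\ip\Delta h^2\le\frac{2\|\delta\|^2\|h\|^2}m,\qquad
\E e^{|\ip\Delta h|}\le C\quad\text{if }\ \|\delta\|\|h\|\le c\sqrt m .
\end{equation}

We have $\E s'=s$. As $\|\delta\|^2\le4r$, \eqref{chaos} gives $\E\|s'\|^2\le Cr^2\le CT$. Now (a) follows from $\|\widehat s-s'\|\le\|s'\|\mathbf 1_{\mathcal E^c}$, \eqref{rare} and the Cauchy--Schwarz inequality.

Since $\|\widehat s-s\|\le5$, by \eqref{rare} the event $\mathcal E^c$ contributes at most $4$ to (b) if $c_0\le1/5$, and at most $C/(rb)$ to (c). On $\mathcal E$ we use \eqref{dec}, whose two terms are conditionally independent. On $\mathcal E_1$ we have $\|\delta\|^2\le m/(rb)\le m/b^2$. So (b) follows, for small $c_0$, from Lemma~\ref{batch} and from \eqref{chaos} with $h=c_0bW^\top Hw$.

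In (c) the second term of \eqref{dec} contributes at most $C/(rb)$, again by \eqref{chaos}. For the first term draw one more vector $w_0\sim\pi$, append it to $W$ to obtain $W_0$, and put $H_0=(I+W_0W_0^\top)^{-1}$. The Sherman--Morrison formula gives $Hw_0=(1+\ip{w_0}{Hw_0})H_0w_0$. The columns of $W_0$ are exchangeable and independent of $\bar s$, so
$$\E\ip{\bar s-s}{Hw_0}^2\le\frac4{r+1}\E\|W_0^\top H_0(\bar s-s)\|^2\le\frac{\E\|\bar s-s\|^2}{r+1}\le\frac1{rb}.\qedhere$$
\end{proof}

Now let $F\in\{f,g\}$, $x\in Q$, and let $y$ be uniform in $x+\frac\eps4\B$. Almost surely $F$ is differentiable at $y$, and then the oracle at $y$ provides samples for $s=\nabla F(y)$. We replace the measurement along a unit vector $v$ by $(F(y+\alpha v)-F(y))/\alpha$, and project the resulting $\bar s$ onto $\sqrt2\B$. The following lemma is proved in Appendix~A.

\begin{lemma}\label{fd}
For every $\eta>0$ there is $\alpha>0$, depending only on $\eta,n,\eps$ and the integer parameters of the estimators, with the following property. For all $y$ outside a set of probability $\eta$, Lemmas~\ref{batch} and~\ref{target} hold for the finite-difference estimators, conditionally on $y$, with the bounds on expectations doubled and with $\|\E\bar s-s\|\le\eta$ in place of $\E\bar s=s$.
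\end{lemma}

In a run of $T$ steps we take $T\eta$ smaller than the failure probability to be proved. In the analysis we may then suppose that exact measurements are supplied at the exceptional points $y$, because this changes the run with probability at most $T\eta$.

\section{Switching Subgradient Algorithm with Audits}\label{s3}

The noise of a subgradient method matters along the unknown direction $x^t-x^*$. We maintain a distribution of guesses for this direction and apply Lemma~\ref{target} to it. Occasionally we \emph{audit} a step with a large batch. A guess gains weight if the audit finds noise along it, and loses weight if the subgradient is far from orthogonal to it. The true direction loses little weight. Indeed, until the problem is solved, its inner products with the subgradients are positive, and the method itself keeps their sum small.

Given integers $T\ge3$ and $b\ge1$, define $\ell$ and $\kappa$ by \eqref{par}, and put
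$$k=\lfloor(bT)^{1/3}\rfloor,\qquad r=\lfloor k/(\ell\kappa^2)\rfloor .$$
Assume that $b\le r$. Then $k^3\le bT\le kT$, so $r\le k\le\sqrt T$. Define $\theta$ and $\rho$ by \eqref{par}, and put
$$p=\frac{k^2}T,\qquad \Gamma=\theta^{-2}=\kappa^4rb,\qquad \mu=\frac{c_0b}{2\ell},\qquad \psi(z)=\min\{\mu^2z^2,1\}.$$
From $k\asymp r\ell\kappa^2$ and $k^4\le kbT\le2\Gamma T$ we obtain
\begin{equation}\label{relations}
\mu^2\le rb\le\Gamma,\qquad p\mu^2\asymp\frac{rb\,\Gamma}T,\qquad \frac p\theta\le\frac{C\Gamma}{\sqrt T},\qquad \frac{r\ell^2\Gamma}p\le bT .
\end{equation}
Both $\varphi=\rho$ and $\varphi=\psi$ satisfy
\begin{equation}\label{tri}
\varphi(y+z)\le2\varphi(y)+2\varphi(z).
\end{equation}

The guesses are driven by vectors $u_t,v_t\in\B\subset\R^{n+1}$, which vanish unless step $t$ is audited. For each word $\omega\in\{*,-1,0,1\}^T$ let $|\omega|$ be the number of its letters different from $*$. Start from the guess $w_1^\omega=0$ with the weight $q_1^\omega=T^{-|\omega|}$, and put
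\begin{equation}\label{update}
\begin{aligned}
w_{t+1}^\omega&=\begin{cases}\Pi_\B(w_t^\omega-\ip{u_t}{w_t^\omega}u_t),&\omega_t=*,\\ \Pi_\B(w_t^\omega+\omega_t\theta v_t),&\omega_t\ne*,\end{cases}\\
q_{t+1}^\omega&=q_t^\omega\left(1+\psi(\ip{v_t}{w_t^\omega})-\tfrac12\rho(\ip{u_t}{w_t^\omega})\right).
\end{aligned}
\end{equation}
Let $\nu_t$ be the law of $w_t^\omega$ when $\omega$ is drawn with probability proportional to $q_t^\omega$. For a vector $w^*\in\B$ write
\begin{align*}
\psi_t^*&=\psi(\ip{v_t}{w^*}),&\bar\psi_t&=\int\psi(\ip{v_t}w)\,d\nu_t(w),\\
\rho_t^*&=\rho(\ip{u_t}{w^*}),&\bar\rho_t&=\int\rho(\ip{u_t}w)\,d\nu_t(w).
\end{align*}

\begin{lemma}\label{hedge}
Let $w^*\in\B$ and $\tau\le T$, and let $K$ be the number of audits among the first $\tau$ steps. Then, with all sums over $t\le\tau$,
$$\sum\psi_t^*+\sum\bar\rho_t\le C\left(\sum\bar\psi_t+\ell\,\Gamma+\ell\sum\rho_t^*+\mu^2\theta^2K\right).$$
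\end{lemma}

\begin{proof}
We choose a word letter by letter, with $\omega_t=*$ for $t>\tau$. Write $w_t=w_t^\omega$, $D_t=\|w_t-w^*\|^2$ and $R=\sum\rho_t^*$.
\begin{enumerate}
\item[(i)] If $|\ip{v_t}{w^*-w_t}|>\theta$, let $\omega_t$ be the sign of this inner product. Then $D_{t+1}\le D_t-\theta^2$.
\item[(ii)] Otherwise, if $|\ip{u_t}{w^*}|>\theta$, let $\omega_t=0$. Then $D_{t+1}=D_t$. There are at most $R$ such steps.
\item[(iii)] Otherwise let $\omega_t=*$. Then
$$D_{t+1}-D_t\le-\ip{u_t}{w_t}^2+2\ip{u_t}{w_t}\ip{u_t}{w^*}\le-\tfrac12\ip{u_t}{w_t}^2+2\theta^2\rho_t^*.$$
\end{enumerate}
Summing and using $D_1\le1$, we obtain
$$|\omega|\le\Gamma+3R,\qquad \sum\rho(\ip{u_t}{w_t})\le2\Gamma+5R .$$
Inequality \eqref{tri}, applied at the audits of types (ii) and (iii), gives
$$\sum\psi_t^*\le2\sum\psi(\ip{v_t}{w_t})+2\mu^2\theta^2K+|\omega| .$$
The initial total weight is $(1+3/T)^T\le e^3$, and step $t$ multiplies the total weight by $1+\bar\psi_t-\bar\rho_t/2$. For $y,z\in[0,1]$ we have $1+y-z/2\ge(1+y)(1-z/2)\ge e^{y/2-z}$. Comparing $q_{\tau+1}^\omega$ with the total weight, we get
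$$-\ell|\omega|+\tfrac12\sum\psi(\ip{v_t}{w_t})-\sum\rho(\ip{u_t}{w_t})\le3+\sum\bar\psi_t-\tfrac12\sum\bar\rho_t .$$
The last three displays prove the lemma.
\end{proof}

To represent the moving direction $x^t-x^*$ by a fixed vector, define linear maps $\Phi_t:\R^n\to\R^{n+1}$ and a vector $w^*\in\B$ by
$$\Phi_tv=\tfrac18\bigl(v,\ip v{x^t}\bigr),\qquad w^*=\tfrac12(-x^*,1).$$
Then $\Phi_t^\top w^*=\frac1{16}(x^t-x^*)$ and $\|\Phi_t\|\le\sqrt2/8$. The latter bound ensures that $u_t,v_t\in\B$ in Algorithm~\ref{alg}. Let $\pi_t$ be the image of $\nu_t$ under $\Phi_t^\top$.

\begin{algorithm}[htb]
\caption{Switching subgradient scheme with audits.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps\in(0,1)$, $T$, $b$, $x^1\in Q$.
\FOR{$t=1,\dots,T$}
\IF{$g(x^t)\le\eps$}
\STATE $F_t=f$ \quad (productive step)
\ELSE
\STATE $F_t=g$ \quad (non-productive step)
\ENDIF
\STATE Draw $y^t$ uniformly from $x^t+\frac\eps4\B$; denote $s_t=\nabla F_t(y^t)$.
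\STATE Compute the estimator $\widehat s_t$ of Lemma~\ref{target} for $s_t$ and $\pi_t$.
\STATE $x^{t+1}=\Pi_Q(x^t-\widehat s_t/\sqrt T)$.
\STATE With probability $p$, audit: take a fresh orthogonalized batch $\bar s_t$ of size $k$ for $s_t$, and put $u_t=\Phi_t\bar s_t$, $v_t=\Phi_t(\widehat s_t-\bar s_t)$. Otherwise put $u_t=v_t=0$.
\STATE Update the guesses and weights by \eqref{update}.
\ENDFOR
\ENSURE the productive point $\widehat x$ with the least value of $f$ ($x^1$ if there is none).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thup}
There is an absolute constant $C_0$ such that, if $T\ge C_0\eps^{-2}$ and $b\le r$, then Algorithm~\ref{alg}, interrupted after $C_0bT$ oracle calls, returns an $\eps$--solution with probability at least $1-C\exp(-c\,rb/\ell)$.
\end{theorem}

\begin{proof}
Consider the uninterrupted run. Let $\tau\in\{0,\dots,T\}$ be the largest index such that none of $x^1,\dots,x^\tau$ is an $\eps$--solution. All sums below are over $t\le\tau$. Let $\E_t$ denote the expectation given the previous steps and $y^t$. This information determines whether $t\le\tau$. Put
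$$z_t=\ip{s_t}{x^t-x^*},\qquad X_t=\ip{s_t-\widehat s_t}{x^t-x^*},\qquad Z=\sum z_t .$$
For $t\le\tau$, on steps of both types, convexity gives
\begin{equation}\label{positive}
z_t\ge F_t(x^t)-F_t(x^*)-\eps/2>\eps/2 .
\end{equation}
The standard estimate for projected steps, with $\|\widehat s_t\|\le4$ and $\|x^1-x^*\|\le2$, gives
\begin{equation}\label{ogd}
Z\le10\sqrt T+\sum X_t .
\end{equation}

\emph{Conditional expectations.} By Lemma~\ref{target}(b) and the choice of $\mu$, the variable $Y=X_t/16$ satisfies
\begin{equation}\label{tail}
\E_t\bigl[e^{\mu|Y|}\mathbf 1\{\mu|Y|>1\}\bigr]\le Ce^{1-2\ell}\le C/T .
\end{equation}
In particular $\mu^2\E_tY^2\le\E_t\psi(Y)+C/T$.

By Lemma~\ref{batch}, the error of $\bar s_t$ along any vector of $\B$ has mean square at most $C/k^2$. Its contribution to $\rho$ or $\psi$, multiplied by the audit probability $p$, is therefore at most $C\Gamma/T$. Now \eqref{relations}, \eqref{tri} and Lemma~\ref{target}(c) give, for $t\le\tau$,
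\begin{align*}
\E_t\bar\psi_t&\le Cp\mu^2/(rb)+C\Gamma/T\le C\Gamma/T,\\
\E_t\rho_t^*&\le pz_t/\theta+C\Gamma/T\le C\Gamma\bigl(z_t/\sqrt T+1/T\bigr),\\
p\mu^2\E_tX_t^2&\le C\,\E_t\psi_t^*+C\Gamma/T,\\
p\int\rho(\ip{s_t}w)\,d\pi_t&\le2\,\E_t\bar\rho_t+C\Gamma/T .
\end{align*}
In the second line we used $\rho(z)\le|z|/\theta$ and $z_t>0$.

\emph{The variance along $x^t-x^*$.} For an adapted sequence $Y_t\in[0,1]$, with probability at least $1-2e^{-rb}$,
\begin{equation}\label{conc}
\sum Y_t\le2\sum\E_tY_t+2rb,\qquad \sum\E_tY_t\le2\sum Y_t+2rb .
\end{equation}
This follows from Markov's inequality for the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Apply \eqref{conc} to six sequences: $\psi_t^*$, $\bar\psi_t$, $\rho_t^*$, $\bar\rho_t$, the audit indicator, and the cost of $\widehat s_t$ divided by its upper bound $Cr$. We work on the event that all these inequalities hold.

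On this event $K\le4k^2$, so $\mu^2\theta^2K\le4pT\mu^2/(rb)\le C\Gamma$. Lemma~\ref{hedge} and the four bounds above yield
\begin{equation}\label{key}
p\mu^2\sum\E_tX_t^2+p\sum\int\rho(\ip{s_t}w)\,d\pi_t\le C\ell\,\Gamma\bigl(1+Z/\sqrt T\bigr).
\end{equation}
By \eqref{relations}, for an absolute constant $C_1$,
\begin{equation}\label{var}
\sum\E_tX_t^2\le C_1\frac{\ell\sqrt T}{rb}\bigl(\sqrt T+Z\bigr).
\end{equation}

\emph{Accuracy.} Put $\lambda=c_1rb/(\ell\sqrt T)$ with $c_1=\min\{1/(2C_1),c_0/32\}$. Then $\lambda\le\mu/16$. The inequality $e^y\le1+y+y^2$ for $y\le1$ and \eqref{tail} give
$$\E_te^{\lambda X_t}\le\exp\bigl(\lambda\E_tX_t+\lambda^2\E_tX_t^2+C/T\bigr).$$
By Lemma~\ref{target}(a), $\E_tX_t\le C/\sqrt T$. Hence, outside a further event of probability $Ce^{-\lambda\sqrt T}$,
$$\sum X_t\le C\sqrt T+\lambda\sum\E_tX_t^2\le C\sqrt T+Z/2,$$
where the last step uses \eqref{var}. With \eqref{ogd} this gives $Z\le C\sqrt T$. By \eqref{positive}, $\tau\le C\sqrt T/\eps<T$ if $C_0$ is large. Thus $x^{\tau+1}$ is an $\eps$--solution.

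\emph{Cost.} The audits among the first $\tau$ steps cost at most $2kK\le8bT$. By \eqref{conc}, Lemma~\ref{target}(d), \eqref{key} and \eqref{relations}, the estimators $\widehat s_t$ cost at most
$$C\bigl(bT+r\ell^2\Gamma/p+r^2b\bigr)\le CbT .$$
So, for large $C_0$, the point $x^{\tau+1}$ is evaluated before the interruption. The output is then productive and has no larger value of $f$. The excluded events have total probability at most $C\exp(-c\,rb/\ell)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thmain}]
Take $T=\lceil C\eps^{-2}\rceil$ with $C$ large. Whenever $b\le r$,
\begin{equation}\label{exponent}
rb/\ell\ge c\,b^{4/3}\,T^{1/3-4/b}\,\ell^{-3}.
\end{equation}
Choose $b=\lceil\max\{\ell,\,C(L\ell^3)^{3/4}T^{-1/4}\}\rceil$, so that $T^{4/b}\le e^4$. If $b\le r$, Theorem~\ref{thup} gives failure probability at most $\beta$ after $C(T\ell+(LT\ell^3)^{3/4})$ calls, as required.

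If $b>r$, then $b^2\ge cT\ell^{-6}$, which for small $\eps$ forces $T\le CL\ell^7$. In this case run Algorithm~\ref{alg} without audits and guesses, taking for $\widehat s_t$ an orthogonalized batch of size $b'=\lceil\sqrt L+L/\sqrt T\rceil$. Lemma~\ref{batch} and Bernstein's inequality for sub-exponential martingale differences give
$$\sum(X_t-\E_tX_t)\le C(\sqrt{TL}+L)/b'\le C\sqrt T$$
with probability at least $1-\beta/2$, while $\sum\E_tX_t\le2T\eta\le1$. By \eqref{positive} and \eqref{ogd}, $\tau<T$. The cost is
$$CTb'\le C(T\sqrt L+L\sqrt T)\le C\bigl((LT)^{3/4}\ell^{7/4}+L\sqrt T\bigr).$$

For the last assertion fix an integer $b$ with $2/3-8/b>a$. For all sufficiently small $\eps$ we have $b\le r$, and by \eqref{exponent} the failure probability in Theorem~\ref{thup} is below $\exp(-\eps^{-a})$. For the remaining $\eps$, both $1/\eps$ and $L$ are bounded in terms of $a$, and the first upper bound applies.
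\end{proof}

\begin{remark}[Expected $\eps$--solutions]
If $g(x^1)\le\eps$, then $g(\widehat x)\le\eps$ always. Taking $\beta=\eps$, we get $\E f(\widehat x)-f(x^*)\le3\eps$ after $O(\eps^{-2})$ calls. A guarantee of this form is stated in \cite[Theorem~3.1]{Source}. Its proof treats a martingale sum divided by the number of productive steps as centered, although this number depends on the noise. Our argument does not use that statement.
\end{remark}

\section{Lower Complexity Bounds}\label{s4}

In this section $g\equiv0$ and the instance is random. We fix the internal randomness of the method. Our probability bounds hold for each value of it, so averaging gives a single bad instance for the randomized method. We begin with the two outer terms.

\begin{lemma}\label{easy}
For $\eps,\beta\in(0,c)$ we have $\mathcal N(\eps,\beta)\ge c(\eps^{-2}+L/\eps)$.
\end{lemma}

\begin{proof}
Let $Q=\B$, let $a_1,\dots,a_m\sim N(0,I_n/(4n))$ be independent, and let $f(x)=\frac qm\sum_i\ip{a_i}x$. The oracle displays a uniformly chosen $a_i$ with probability $q$, and returns $0$ otherwise. Condition on its $N$ choices, and suppose that they involve at most $m/2$ of the vectors. Let $a'$ be the sum of these vectors and $a''$ the sum of the others.

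Given the displayed vectors, the values are $N$ adaptive linear measurements of the isotropic Gaussian vector $a''$. Hence $\E\ip{a''}{\widehat x}^2\le(N+1)m/(4n)$. As $n\to\infty$, in probability, $\|a_i\|\to\frac12$, $\|a'+a''\|\to\sqrt m/2$ and $\|a'\|\le\sqrt{m/8}+o(1)$. So, with probability tending to $1$, the oracle satisfies \eqref{oracle} and
$$f(\widehat x)-f(x^*)\ge\frac qm\bigl(\|a'+a''\|-\|a'\|-|\ip{a''}{\widehat x}|\bigr)>\frac q{8\sqrt m}.$$
The choice $q=1$, $m=2N$ gives $N\ge c\eps^{-2}$. The choice $q=8\eps$, $m=1$ gives $\beta\ge(1-8\eps)^N$.
\end{proof}

For the middle term we use three known facts.
\begin{itemize}
\item If an isotropic Gaussian law with variance $\sigma^2$ on an affine subspace is conditioned on a convex set, then $\ip\cdot v$ has variance at most $\sigma^2\|v\|^2$ \cite{BL}.
\item A real log-concave variable $Y$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Prob(Y\ge\E Y)\ge1/e$ \cite[Lemmas~5.4 and~5.5]{LV}. Hence
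\begin{equation}\label{lc}
\Prob(Y\ge\E Y+\sigma/10)\ge1/4 .
\end{equation}
\item An $m\times k$ matrix with independent $N(0,1/m)$ entries and $k\le m$ has operator norm at most $3$ with probability at least $1-2e^{-cm}$ \cite[Section~7.3]{Ver}.
\end{itemize}

\begin{theorem}\label{thlow}
Let $k$ and $J$ be positive integers with $Ck\le J\le ck^2$. There is a set $Q\subset\R^{k^2+k}$ such that every method with $N\le ck^3/\ln k$ calls has, on some problem with an oracle \eqref{oracle},
$$\Prob\bigl(f(\widehat x)-f(x^*)\ge c\sqrt J/k^2\bigr)\ge4^{-J-1}.$$
\end{theorem}

\begin{proof}
Put $m=k^2$; the assumptions force $k$ to be large. For $(x,y)\in\R^m\times\R^k$ let
$$f(x,y)=\max_{i\le m}\bigl(x_i+\ip{a_i}y\bigr),\qquad Q=\Bigl\{(x,y)\in\B:\ \sum_ix_i=0\Bigr\},$$
where the rows $a_i\sim N(0,I_k/m)$ of a matrix $A$ are independent. Put $\bar a=\frac1m\sum_ia_i$. The oracle returns the value and the vector $(e_i,a_i+\xi)$, where $i$ is the smallest active index and $\xi\sim N(0,I_k/k)$. We make this oracle bounded at the end of the proof.

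\emph{The posterior law.} Fix a sequence $\mathbf i=(i_1,\dots,i_N)$. In the \emph{forced experiment}, call $t$ is answered with the value and the noisy gradient of the affine piece $i_t$, whether or not it is active. This is an adaptive linear Gaussian experiment. Given its transcript, $A$ has a product law $\gamma=\bigotimes_i\gamma_i$. If $i$ occurs $n_i$ times in $\mathbf i$, then $\gamma_i$ is an isotropic Gaussian law with variance $(m+n_ik)^{-1}$ on an affine subspace of dimension at least $k-n_i$.

Let $(x^t,y^t)$ and $\varphi_t$ be the queries and values in this transcript. Let $K_i$ be the convex set of $a\in\R^k$ such that $x_i^t+\ip a{y^t}\le\varphi_t$ for all $t$, with strict inequality when $i<i_t$. For the same $A$ and noise, the true run has the index sequence $\mathbf i$ if and only if $A\in K=\prod_iK_i$, and then the two transcripts coincide. Thus, for a set $S$ of transcripts with indices $\mathbf i$ and a set $D$ of matrices,
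$$\Prob(\text{transcript}\in S,\ A\in D)=\E_{\rm forced}\bigl[\mathbf 1_S\,\gamma(K\cap D)\bigr].$$
It follows that the true posterior law of $A$ is $\bigotimes_i\gamma_i(\,\cdot\mid K_i)$. Summing over the $m^N$ sequences, we also get $\Prob(\gamma(K)\le z)\le m^Nz$ for every $z>0$.

\emph{Typical transcripts.} With probability at least $1/2$ the transcript has the following three properties:
\begin{enumerate}
\item[(i)] $\sum_i\ln(1/\gamma_i(K_i))\le N\ln m+3\le mk/8$;
\item[(ii)] the posterior mean of $\bar a$ has norm at most $3\sqrt k/m$;
\item[(iii)] all returned vectors $a_{i_t}+\xi_t$ have norm at most $3$.
\end{enumerate}
Indeed, (i) fails with probability at most $e^{-3}$. Property (ii) fails with probability at most $1/9$, because $\E\|\bar a\|^2=k/m^2$. Property (iii) holds if all $\|a_i\|\le1$ and all $\|\xi_t\|\le2$, so it fails with probability at most $(m+N)e^{-ck}$.

Fix such a transcript, with output $(\widehat x,\widehat y)\in Q$. By (i) and $N\le mk/8$, at least $m/2$ indices satisfy both $n_i\le k/2$ and $\gamma_i(K_i)\ge e^{-k/2}$. For such an index, $\gamma_i$ has dimension $j\ge k/2$ and variance at least $1/(2m)$. So every ball of radius $c_2\sqrt{k/m}$ has $\gamma_i$-measure at most
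$$\Prob(\chi_j^2\le4c_2^2j)\le(4ec_2^2)^{j/2}\le\tfrac12e^{-k/2},$$
if $c_2$ is a small absolute constant. Its posterior measure is at most $1/2$. Hence the posterior covariance of $a_i$ has trace at least $c_2^2k/(2m)$.

The posterior covariance $\Sigma$ of $\sum_ia_i$ therefore has trace at least $c_2^2k/4$, and $\ip{\Sigma u}u\ge c_2^2/4$ for some unit vector $u$. By the parallelogram identity we can choose the sign of $u$ so that
$$v=\widehat y-u/5\qquad\text{satisfies}\qquad\ip{\Sigma v}v\ge c_3:=c_2^2/100 .$$

\emph{A large deviation.} Under the posterior law the variables $\ip{a_i}v$ are independent and log-concave. Each has variance at most $2/m$, and their variances sum to at least $c_3$. We may assume that $J\le c_3m/4$. Then a greedy partition divides them into $J$ groups, each of total variance at least $c_3/(2J)$. The sums over the groups are independent and log-concave. By \eqref{lc} and (ii), with posterior probability at least $4^{-J}$,
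\begin{equation}\label{dev}
\ip{\bar a}v\ge\frac1m\left(\frac J{10}\sqrt{\frac{c_3}{2J}}-4\sqrt k\right)\ge\frac{c\sqrt J}m,
\end{equation}
where we used $J\ge Ck$. Hence (iii), \eqref{dev} and $\|A\|\le3$ hold together with probability at least $\frac124^{-J}-2e^{-cm}\ge4^{-J-1}$.

On this event the point with $y=u/5$ and $x_i=\ip{\bar a-a_i}y$ lies in $Q$, and $f$ equals $\ip{\bar a}{u/5}$ there. On the other hand, a maximum is at least the average, so $f(\widehat x,\widehat y)\ge\ip{\bar a}{\widehat y}$. The error of the method is thus at least $\ip{\bar a}v$.

\emph{Boundedness.} On the same event all $\|\xi_t\|\le6$. Replacing $\xi$ by $\xi\mathbf 1\{\|\xi\|\le6\}$ keeps the oracle unbiased and does not change the run on this event. For $\|A\|\le3$ the new stochastic subgradients have norm at most $10$. Dividing $f$ and the oracle by $10$ gives \eqref{oracle}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thmain}]
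Suppose that $C\eps^{-2/3}\le L\le c\eps^{-2}$. Apply Theorem~\ref{thlow} with $J=\lfloor L/3\rfloor$ and $k=\lfloor c'J^{1/4}\eps^{-1/2}\rfloor$, where the constant $c'$ is so small that the error exceeds $\eps$. The range of $L$ ensures the conditions on $J$, and $4^{-J-1}>\beta$. Hence
$$\mathcal N(\eps,\beta)\ge ck^3/\ln k\ge cL^{3/4}\eps^{-3/2}/\ln(1/\eps).$$
Outside this range $L^{3/4}\eps^{-3/2}\le C(\eps^{-2}+L/\eps)$. Lemma~\ref{easy} completes the proof.
\end{proof}

\section{The Case of the Entropy Reference Function}\label{s5}

The estimates of \cite{Source} depend on the reference function only through $M_f$, $M_g$ and a bound $\Theta_0^2\ge d(x^*)$. Theorem~\ref{thmain} has no extension of this kind.

Let $Q$ be the standard simplex in $\R^n$ and $d(x)=\ln n+\sum_ix_i\ln x_i$, so that $\Theta_0^2=\ln n$. By Pinsker's inequality, \eqref{rel} holds with $M_f=1$ whenever $\|\nabla f(x,\xi)\|_\infty\le1$. The following theorem is proved in Appendix~B.

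\begin{theorem}\label{thent}
Let $\eps\le1/18$, and let $n\ge4(N+1)$ be even. For every method with $N$ calls there are a linear function $f$ on the simplex and an unbiased oracle with exact values and $\|\nabla f(x,\xi)\|_\infty\le1$ such that
$$\Prob\bigl(f(\widehat x)-f(x^*)>\eps\bigr)\ge\tfrac12(2n)^{-64}e^{-128N\eps^2}.$$
\end{theorem}

For example, take $n\asymp\eps^{-3}$. After $O(M_f^2\Theta_0^2\eps^{-2})$ calls the failure probability is still at least a fixed power of $\eps$, whereas in the Euclidean setup it can be made exponentially small.

\section*{Conclusion}

With exact values and stochastic subgradients, the Euclidean complexity of non-smooth convex programming has three regimes, separated by $L\approx\eps^{-2/3}$ and $L\approx\eps^{-2}$. For $L\le\eps^{-a}$ with $a<2/3$, high confidence costs only a constant factor. It remains open to remove the logarithmic gaps, to reach the exponent $2/3$ in polynomial time, and to describe how this exponent depends on the reference function.

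\begin{thebibliography}{99}
\bibitem{Bay} A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, A.~Titov. Mirror descent and convex optimization problems with non-smooth inequality constraints. arXiv:1710.06612.
\bibitem{BPS} S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning. COLT, 2009.
\bibitem{BL} H.~Brascamp, E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal. 22 (1976), 366--389.
\bibitem{CS} C.~Cartis, K.~Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Math. Program. 169 (2018), 337--375.
\bibitem{CBL} N.~Cesa-Bianchi, G.~Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.
\bibitem{CDD} A.~Cohen, W.~Dahmen, R.~DeVore. Compressed sensing and best $k$-term approximation. J. Amer. Math. Soc. 22 (2009), 211--231.
\bibitem{SEGA} F.~Hanzely, K.~Mishchenko, P.~Richt\'arik. SEGA: variance reduction via gradient sketching. NeurIPS, 2018.
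\bibitem{Kerger} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
\bibitem{LV} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007), 307--358.
\bibitem{Lu} H.~Lu. ``Relative-continuity'' for non-Lipschitz non-smooth convex optimization using stochastic (or deterministic) mirror descent. arXiv:1710.04718.
\bibitem{Hutch} R.~Meyer, C.~Musco, C.~Musco, D.~Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, A.~Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19 (2009), 1574--1609.
\bibitem{NY} A.~Nemirovsky, D.~Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{NS} Yu.~Nesterov, V.~Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math. 17 (2017), 527--566.
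\bibitem{Parys} B.~van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.
\bibitem{Polyak} B.~Polyak. A general method of solving extremum problems. Soviet Math. Dokl. 8 (1967), 593--597.
\bibitem{Source} A.~Titov, F.~Stonyakin, M.~Alkousa, S.~Ablaev, A.~Gasnikov. Analogues of switching subgradient schemes for relatively Lipschitz-continuous convex programming problems. arXiv:2003.09147.
\bibitem{Ver} R.~Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\bibitem{Heavy} H.~Zhang et al. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.
\bibitem{ZZQL} H.~Zhang, C.~Zhang, Z.~Qi, Z.~Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
\end{thebibliography}

\section*{Appendix A. The proof of Lemma \ref{fd}}

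The remainder $R(v)=F(y+v)-F(y)-\ip sv$ is convex and non-negative. The ball $\alpha\B$ lies in the convex hull of the points $\pm\alpha'e_i$, where $\alpha'=\alpha\sqrt n$. Hence
$$\sup_{\alpha\B}R\le\sum_{i=1}^n\bigl(F(y+\alpha'e_i)-2F(y)+F(y-\alpha'e_i)\bigr).$$
The $i$-th term is $\varphi(y)-\varphi(y-\alpha'e_i)$, where $\varphi(y)=F(y+\alpha'e_i)-F(y)$ and $|\varphi|\le\alpha'$. Its mean is at most $2\alpha'$ times the total variation distance between the laws of $y$ and $y-\alpha'e_i$. This is $o(\alpha)$, uniformly in $F$ and $x$. So, for any $\eta'>0$ and all sufficiently small $\alpha$, Markov's inequality shows that outside a set of $y$ of probability $\eta$ the finite differences along all unit vectors have error at most $\eta'$.

Fix such a $y$, and run the exact and the finite-difference estimators with the same samples, columns and Gaussian vectors. The directions of the measurements depend on earlier measurements only through the outcomes of the tests \eqref{test}. The number of these tests is bounded in terms of the parameters.

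In each test the square root of the left side changes by at most $\eta'\sqrt r\,(\sum_i\|\gamma_i\|^2)^{1/2}$. Its exact value is distributed as $\sigma\sqrt{\chi_m^2}$ with $\sigma=\|a-a^0\|$. The probability that it lies within $z$ of the threshold $m\theta$ tends to zero with $z$, uniformly in $\sigma\ge0$, because $\ln\chi_m^2$ has a bounded density. When all the tests agree, the costs agree, and the outputs are the same Lipschitz function of the measured numbers, with a constant bounded in terms of the parameters and the $\|\gamma_i\|$.

Thus, as $\eta'\to0$, with probability $1-o(1)$ the costs coincide and the outputs differ by $o(1)$, uniformly in $F$, $y$, $\pi$ and the oracle. Every expectation in Lemmas~\ref{batch} and~\ref{target} is that of the bounded cost or of a Lipschitz function of the bounded output. It therefore changes by $o(1)$, and it suffices to take $\eta'$ small. \qed

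\section*{Appendix B. The proof of Theorem \ref{thent}}

Put $k=n/2$ and $f(x)=\sum_{j\le k}a_j(x_j-x_{k+j})$, so that $f(x^*)=-\|a\|_\infty$. For $\|a\|_\infty\le1/2$ the oracle returns $(G,-G)$, where $G\in\{-1,1\}^k$ has independent coordinates and mean $a$. Draw $a\sim N(0,\sigma^2I_k)$ with $\sigma^2=\eps^2/(2\ln(2n))$. Then $\Prob(\|a\|_\infty\le\eps)\ge1/2$. As before, fix the randomness of the method, and append $f(\widehat x)$ to the transcript.

Consider the reference experiment in which all signs are uniform and independent of $a$. On the cube $\|a\|_\infty\le1/2$ the true experiment has density $\prod_{t,j}(1+G_{tj}a_j)$ with respect to it. In the reference experiment, given the transcript, $a$ is Gaussian on an affine subspace $S$ of codimension at most $N+1\le k/2$. So on the intersection of $S$ with the cube the true posterior density is proportional to $e^{-U}$, where
$$U(a)=\frac{\|a\|^2}{2\sigma^2}-\sum_{t,j}\ln(1+G_{tj}a_j),\qquad \nabla^2U\preceq(\sigma^{-2}+4N)I .$$

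The projector $P$ onto the direction space of $S$ has a diagonal entry $P_{jj}\ge1/2$. Put $h=8\eps Pe_j$, so that $\|h\|\le8\eps$ and $\|h\|_\infty\ge4\eps$. Let $a\in S$ and $\|a\|_\infty\le\eps$. Both points $a\pm h$ lie in $S$ and in the cube. For both of them $f(\widehat x)\ge-\eps$ and $f(x^*)\le-3\eps$, so the method fails. The Hessian bound and the inequality of arithmetic and geometric means give
$$\tfrac12\bigl(e^{-U(a+h)}+e^{-U(a-h)}\bigr)\ge e^{-32\eps^2(\sigma^{-2}+4N)}\,e^{-U(a)} .$$
Integrate over these $a$ and then over the transcripts. The probability that $a$ lies in the cube and the method fails is at least
$$e^{-32\eps^2(\sigma^{-2}+4N)}\,\Prob(\|a\|_\infty\le\eps)\ge\tfrac12(2n)^{-64}e^{-128N\eps^2}.$$
Averaging over the randomness of the method and choosing $a$ completes the proof. \qed

\end{document}
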